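# The Price of Replacing Conditioning by Few Tests in the Characterization of Dempster's Rule.

Claude

*Autonomous unpublished manuscript*

### Abstract:

Klawonn and Smets proved that a specialization matrix commuting with all $2^n$ conditionings on a frame of $n$ elements represents the unnormalized Dempster rule. We ask how far the conditionings can be replaced by $k$ freely chosen belief functions, called tests. One test suffices if commutativity is exact. If it is approximate, and errors are measured on plausibilities, the best $k$ tests amplify the error in the worst case by a factor between $3^{n/k}/18$ and $4k\,3^{n/k}$ for $k\le n$. The factor is of order $n/\log(2k/n)$ for $n\le k\le 2^n$. For errors measured on masses and any $k$ tests, we construct a matrix that passes the tests within $2^{1-(n-1)/(5k^2)}$, although its total variation distance from every Dempsterian matrix is at least $1/2$.

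## 1. INTRODUCTION.

In the transferable belief model, the impact of a piece of evidence is described by a specialization matrix. Klawonn and Smets (1992, Theorem 2) showed that such a matrix acts by Dempster's rule of combination as soon as it commutes with every conditioning. Dempster's rule is thus justified by the absence of order effects.

Other justifications are due to Dubois and Prade (1986), Smets (1990), Klawonn and Schwecke (1992), Wilson (1993), and Pichon and Denœux (2010). The matrix approach was developed by Monney (2001) and Smets (2002). These works concern requirements that hold exactly. We know of no earlier bound relating the number of commutativity requirements to the accuracy with which they must hold. This paper provides such bounds.

Sections 2 and 3 give the definitions. In section 4, we translate order effects into a commutative algebra and find which families of belief functions can replace the conditionings. A single belief function can.

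The price of this economy is the subject of sections 5 to 7. With errors measured on plausibilities, any $k\le n$ tests can amplify an error by a factor of order $3^{n/k}$. The proof uses the tests to build a $k\times k$ determinant whose norm must be $3^n-2^n$. Simple tests attain the bound up to a factor of order $k$. For $n\le k\le 2^n$ we find the best amplification up to an absolute constant.

These lower bounds use small perturbations of a Dempsterian matrix. In section 8, we show that for errors measured on masses, a fixed number of tests also misses some large departures from Dempster's rule, unless the tests are exponentially accurate.

## 2. SPECIALIZATION MATRICES.

Let $\Omega$ be a frame with $n\ge2$ elements. A **basic belief assignment** (bba) is a non negative function $m$ on $2^\Omega$ with sum 1. We allow $m(\emptyset)>0$ and never normalize. Sets of positive mass are called focal. The **plausibility** and **commonality** functions are

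$$pl(C)=\sum_{B\cap C\ne\emptyset}m(B),\qquad q(D)=\sum_{B\supseteq D}m(B).$$

Dempster's rule $m\oplus m'$ allocates each product $m(B)m'(B')$ to $B\cap B'$.

A real matrix $X$ indexed by the subsets of $\Omega$ is called **triangular** if $X(A,B)=0$ unless $B\subseteq A$. A **specialization matrix** is a triangular matrix $S$ whose rows are bbas. It updates a prior $m$ into $m\cdot S$. The set of specialization matrices is $\Sigma$.

The **conditioning matrix** $S_Y$ has $S_Y(A,A\cap Y)=1$ for every $A$. The **Dempsterian matrix** of a bba $m$ is

$$S_m=\sum_Y m(Y)\,S_Y .$$

It satisfies $m'\cdot S_m=m'\oplus m$, and its row $\Omega$ is $m$. The set of Dempsterian matrices is $\Sigma_D$. They commute with each other, because $S_YS_Z=S_{Y\cap Z}$.

## 3. ORDER EFFECTS AND TESTS.

For a triangular matrix $X$, put

$$p_X(A,C)=\sum_{B\cap C\ne\emptyset}X(A,B).$$

We have $p_X(A,C)=p_X(A,A\cap C)$ and $p_X(A,\emptyset)=0$. So it is enough to know $p_X$ on

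$$\Gamma=\{(A,C):\ \emptyset\ne C\subseteq A\subseteq\Omega\},\qquad |\Gamma|=3^n-2^n .$$

We use two measures of size:

$$\|X\|=\max_{(A,C)\in\Gamma}|p_X(A,C)|,\qquad \|X\|_{mass}=\tfrac12\max_A\sum_B|X(A,B)| .$$

Both are norms on the triangular matrices with zero row sums. The **plausibility distance** $\|S-S'\|$ is the largest difference between the plausibilities that $S$ and $S'$ give to the same event, starting from the same prior. Since $bel(C)=pl(\Omega)-pl(\overline C)$, using beliefs instead would change it by a factor of at most 2. The **mass distance** $\|S-S'\|_{mass}$ is the largest total variation distance between the two posteriors. The plausibility distance is meant unless we say otherwise.

The **order effect** of a bba $m$ on $S$, and the distance from $S$ to Dempster's rule, are

$$\varepsilon_m(S)=\|SS_m-S_mS\|,\qquad d(S)=\min_{S'\in\Sigma_D}\|S-S'\|.$$

We write $\varepsilon_Y(S)$ for the order effect of conditioning on $Y$.

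Let $m_1,\dots,m_k$ be bbas, not necessarily distinct, called **tests**. Their **amplification** is the least $K\in[0,\infty]$ such that

$$d(S)\le K\max_j\varepsilon_{m_j}(S)\qquad\forall S\in\Sigma ,$$

with $K=\infty$ when no finite number works. We define $\kappa(n,k)$ as the infimum of the amplification over all choices of $k$ tests.

Define operators on triangular matrices by

$$R_YX=XS_Y,\qquad L_YX=S_YX,\qquad V_Y=R_Y-L_Y .$$

They all commute. Moreover $R_YR_Z=R_{Y\cap Z}$ and $L_YL_Z=L_{Y\cap Z}$. Every row of $S_YX$ is carried by subsets of $Y$, so $R_YL_Y=L_Y$. For $(A,C)\in\Gamma$,

$$p_{R_YX}(A,C)=p_X(A,C\cap Y),\qquad p_{L_YX}(A,C)=p_X(A\cap Y,C\cap Y).\tag{1}$$

Thus $R_Y$ and $L_Y$ do not increase $\|\cdot\|$. They do not increase $\|\cdot\|_{mass}$ either, as $S_Y$ is stochastic. The identity $V_{Y\cap Z}=R_YV_Z+L_ZV_Y$ then gives, for both distances,

$$\varepsilon_{Y\cap Z}(S)\le\varepsilon_Y(S)+\varepsilon_Z(S).\tag{2}$$

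The argument of Klawonn and Smets loses nothing when all conditionings are tested.

**Lemma 1:** For both distances and every $S\in\Sigma$, $\ d(S)\le\max_Y\varepsilon_Y(S)\le2d(S)$.

*Proof.* Let $m$ be row $\Omega$ of $S$. Row $A$ of $S_m-S$ equals row $\Omega$ of $SS_A-S_AS$, which gives the first inequality. The second holds because $V_YS=V_Y(S-S')$ for all $S'\in\Sigma_D$. QED

So $\kappa(n,2^n)\le1$. The question is what happens with fewer tests.

## 4. THE ALGEBRA OF ORDER EFFECTS.

Let $\mathcal A$ be the real vector space with basis $[A,C]$, $(A,C)\in\Gamma$. With the convention $[A,\emptyset]=0$, define

$$[A,C]\,[A',C']=[A\cap A',\,C\cap C'].$$

This makes $\mathcal A$ a commutative algebra with unit $[\Omega,\Omega]$. Let $|g|$ be the sum of the absolute values of the coefficients of $g\in\mathcal A$. Then $|gg'|\le|g|\,|g'|$. We identify $\Gamma$ with the basis, and functions on $\Gamma$ with linear forms on $\mathcal A$.

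Put

$$u_Y=[\Omega,Y]-[Y,Y],\qquad u_m=\sum_Ym(Y)\,u_Y,$$

and write $u_j$ for $u_{m_j}$. By (1),

$$\varepsilon_m(S)=\max_{\gamma\in\Gamma}|p_S(\gamma\,u_m)| .\tag{3}$$

For $(E,D)\in\Gamma$, let $\chi_{E,D}([A,C])$ be 1 if $E\subseteq A$ and $D\subseteq C$, and 0 otherwise. Each $\chi_{E,D}$ is an algebra homomorphism from $\mathcal A$ to $\mathbb R$. The matrix of their values on $\Gamma$ is unitriangular with respect to componentwise inclusion. Hence they form a basis of the linear forms, and an element of $\mathcal A$ is determined by its images under them. We have

$$\chi_{E,D}(u_m)=q(D)-q(E).\tag{4}$$

In particular $\chi_{E,D}(u_Y)\in\{0,1\}$, so $u_Y^2=u_Y$. Also $\chi_{D,D}(u_Y)=0$ for all $Y$, whereas $\chi_{E,D}(u_D)=1$ for $E\ne D$.

Every linear form can be realized by perturbing a Dempsterian matrix.

**Lemma 2:** For every function $p$ on $\Gamma$ there are $S\in\Sigma$, $S_0\in\Sigma_D$ and $t>0$ with $p_S=p_{S_0}+tp$. Consequently, if the tests have amplification $K<\infty$, then

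$$|p(u_Y)|\le2K\max_{j}\max_{\gamma\in\Gamma}|p(\gamma\,u_j)|\qquad\text{for all }p\text{ and }Y.\tag{5}$$

*Proof.* Set $p(A,\emptyset)=0$. By Möbius inversion, there is a triangular $X$ with

$$\sum_{B\subseteq D}X(A,B)=-p(A,A\setminus D)\qquad\forall D\subseteq A .$$

Its row sums are zero, and $p_X=p$. Let $S_0$ be the Dempsterian matrix of the uniform bba, so that $S_0(A,B)=2^{-|A|}$ for $B\subseteq A$. Then $S=S_0+tX\in\Sigma$ for small $t>0$.

By (3), $p_{S_0}$ vanishes on every $\gamma u_m$. Lemma 1 gives $\varepsilon_Y(S)\le2K\max_j\varepsilon_{m_j}(S)$. Apply (3) and divide by $t$ to get (5). QED

We first settle the exact problem. The answer is a simple consequence of (4), which is a form of the diagonalization of $S_m$ noted by Klawonn and Smets.

**Theorem 1: Exact tests.**

Every $S\in\Sigma$ that commutes with $S_{m_1},\dots,S_{m_k}$ is Dempsterian if and only if each set $\Omega\setminus\{x\}$ is focal for some test. In particular, one test can suffice.

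*Proof.* Write $p_S=\sum c_{E,D}\,\chi_{E,D}$. By (3) and (4), $S$ commutes with $S_m$ if and only if $c_{E,D}\,(q(D)-q(E))=0$ for all $(E,D)\in\Gamma$. Applying this to the conditionings and using Lemma 1, we see that $S\in\Sigma_D$ if and only if $c_{E,D}=0$ whenever $E\ne D$.

By Lemma 2, the tests therefore characterize $\Sigma_D$ if and only if, whenever $\emptyset\ne D\subsetneq E$, some test has $q_j(D)\ne q_j(E)$. For $E=\Omega$ and $D=\Omega\setminus\{x\}$, the difference is $m_j(\Omega\setminus\{x\})$. This proves necessity. Sufficiency follows from $q_j(D)-q_j(E)\ge m_j(\Omega\setminus\{x\})$ for $x\in E\setminus D$. QED

## 5. THE LOWER BOUND FOR FEW TESTS.

We use the determinant argument behind Nakayama's lemma (Atiyah and Macdonald 1969, chapter 2), and keep track of norms.

**Lemma 3:** Let $M$ be a $k\times k$ matrix over a commutative real algebra that has a submultiplicative norm with $|1|=1$. Then

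$$|\det(I-M)|\le\prod_i\Big(1+\sum_j|M_{ij}|\Big).$$

Suppose further that $Mu=u$ for a column $u$, and let $\chi$ be a unital homomorphism to $\mathbb R$, applied entrywise. Then $\chi(\det(I-M))$ is 1 if $\chi(M)=0$, and is 0 if $\chi(u)\ne0$.

*Proof.* Expanding the determinant bounds its norm by $\prod_i\sum_j|(I-M)_{ij}|$. Next, $\chi(\det(I-M))=\det(I-\chi(M))$, and $\chi(u)$ lies in the kernel of $I-\chi(M)$. QED

The first step below is the duality used for the coefficient size of Nullstellensatz proofs (Potechin and Zhang 2022). The element $e$ of the last step is a triangular analogue of the diagonal of a semilattice algebra, whose norm was studied by Ghandehari, Hatami and Spronk (2007).

**Theorem 2: Lower bound.**

Any $k$ tests have amplification $K$ satisfying

$$(1+4K)^k\ge3^n-2^n .$$

In particular, $\kappa(n,k)\ge3^{n/k}/18$ for $1\le k\le n$.

*Proof.* Assume $K<\infty$. The set

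$$\Big\{\sum_jg_ju_j:\ g_j\in\mathcal A,\ \sum_j|g_j|\le2K\Big\}$$

is compact and convex. The maximum of a linear form $p$ on it is the right side of (5). So no linear form separates $u_Y$ from this set, and for every $Y$ we can write

$$u_Y=\sum_jg_{Y,j}\,u_j,\qquad\sum_j|g_{Y,j}|\le2K.\tag{6}$$

Define

$$M_{ij}=\sum_Ym_i(Y)\,u_Y\,g_{Y,j}.$$

As $|u_Y|\le2$, we have $\sum_j|M_{ij}|\le4K$. As $u_Y^2=u_Y$, we have

$$\sum_jM_{ij}u_j=\sum_Ym_i(Y)\,u_Y^2=u_i .$$

If $E=D$, then $\chi_{E,D}$ vanishes on every $u_Y$, hence on $M$. If $E\ne D$, then $\chi_{E,D}(u_D)=1$, so (6) shows that $\chi_{E,D}(u_j)\ne0$ for some $j$. By Lemma 3, $\chi_{E,D}(\det(I-M))$ is 1 if $E=D$ and 0 otherwise.

These values do not depend on the tests. Consider

$$e=\sum_{(A,C)\in\Gamma}(-1)^{|A\setminus C|}\,[A,C].$$

We have

$$\chi_{E,D}(e)=\sum_{A\supseteq E}\ \sum_{D\subseteq C\subseteq A}(-1)^{|A\setminus C|}.$$

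The inner sum is 1 if $A=D$ and 0 otherwise. So $\chi_{E,D}(e)$ is also 1 if $E=D$ and 0 otherwise. Hence $\det(I-M)=e$, and Lemma 3 gives

$$3^n-2^n=|e|\le(1+4K)^k .$$

Finally, $(3^n-2^n)^{1/k}\ge\frac59\,3^{n/k}$ because $n\ge2$, and $1\le\frac13\,3^{n/k}$ when $k\le n$. Thus $4K\ge\frac29\,3^{n/k}$. QED

## 6. TESTS THAT NEARLY ATTAIN THE BOUND.

Let $k\le n$. Partition $\Omega$ into non empty blocks $J_1,\dots,J_k$ of size at most $\lceil n/k\rceil$. The **block test** $m_j$ gives mass $1/|J_j|$ to $\Omega\setminus\{x\}$ for each $x\in J_j$. It excludes one element of its block, each with equal weight.

**Theorem 3: Upper bound.**

For both distances, the block tests have amplification at most $4k\,3^{n/k}$.

*Proof.* Fix a block $J$ of size $s$, with test $m$. Write $R_x,L_x,V_x$ for the operators associated with $Y=\Omega\setminus\{x\}$. Since $R_xL_x=L_x$, the $V_x$ are commuting idempotents, and so are simultaneously diagonalizable. Put

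$$T=\sum_{x\in J}V_x,\qquad W_x=V_x\int_0^1\prod_{z\in J\setminus\{x\}}(1-tV_z)\,dt .$$

Then $\|TS\|=s\,\varepsilon_m(S)$.

We claim that $W_xT=V_x$. On a joint eigenspace where $V_x=0$, both sides vanish. Suppose instead that $V_x=1$ and that exactly $r$ of the $V_z$, $z\in J$, equal 1. Then $T=r$ and $W_x=\int_0^1(1-t)^{r-1}dt=1/r$, which proves the claim.

Let $G\subseteq J$ have $g\ge1$ elements, ordered arbitrarily. Telescoping gives

$$V_{\overline G}=\sum_{x\in G}Q_xV_x=\sum_{x\in G}Q_xW_xT,\qquad Q_x=\prod_{z\in G,\,z<x}R_z\prod_{z\in G,\,z>x}L_z .$$

For $0\le t\le1$, the operators

$$R_z(1-tV_z)=(1-t)R_z+tL_z\qquad\text{and}\qquad L_z(1-tV_z)=L_z$$

do not increase the size of a matrix. The operator $V_x$ multiplies it by at most 2. Each of the $s-g$ remaining factors $1-tV_z$ multiplies it by at most $1+2t$. So $Q_xW_x$ multiplies it by at most

$$2\int_0^1(1+2t)^{s-g}dt\le\frac{3^{s-g+1}}{s-g+1}.$$

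Using $s\le g(s-g+1)$, $\ g^23^{1-g}\le4/3$ and $s\le n/k+1$, we obtain

$$\varepsilon_{\overline G}(S)\le\frac{gs\,3^{s-g+1}}{s-g+1}\,\varepsilon_m(S)\le\tfrac43\,3^s\,\varepsilon_m(S)\le4\cdot3^{n/k}\,\varepsilon_m(S).$$

Every $Y\subseteq\Omega$ is an intersection of such sets $\overline G$, with at most one for each block. Inequality (2) and Lemma 1 finish the proof. QED

For each fixed $k$, Theorems 2 and 3 determine $\kappa(n,k)$ up to a constant factor.

**Note:** The exponential loss is not due to close eigenvalues. For the single block test, all the differences (4) with $E\ne D$ are at least $1/n$. Indeed this test is efficient if all errors are measured on commonalities. To see this, let $\varepsilon$ be its order effect so measured, fix $D$, and let $f(A)$ be the commonality of $D$ in row $A$ of $S$. For $A\supsetneq D$,

$$\Big|\sum_{x\in A\setminus D}\big(f(A)-f(A\setminus\{x\})\big)\Big|\le n\varepsilon .$$

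By induction, $|f(A)-f(D)|\le n\varepsilon\sum_{i=1}^{|A\setminus D|}1/i$. Hence $|f(A)-f(\Omega)|\le2n(1+\ln n)\,\varepsilon$ for all $A\supseteq D$. This bounds the difference in commonalities between $S$ and the Dempsterian matrix of its row $\Omega$. Theorem 2 says that no single test behaves this well on plausibilities or beliefs.

## 7. THE CASE OF MANY TESTS.

For $k\ge n$, Theorem 2 gives no more than a constant, and a different argument is needed. In this section and the next, fix $\omega\in\Omega$ and put

$$\Omega'=\Omega\setminus\{\omega\},\qquad N=n-1,\qquad w_j(G)=m_j(\overline G).$$

Thus $w_j(G)$ is the mass with which test $j$ excludes exactly $G$.

We look for a large set inside which every test excludes few elements on average. The proof is in the spirit of the deletion method (see Janson and Ruciński 2004).

**Lemma 4:** Let $k\ge n$ and $t=\lceil2\log_2(32k/N)\rceil$. For any $k$ tests there is $U\subseteq\Omega'$ with $|U|\ge N/4$ and

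$$\sum_{G\subseteq U}|G|\,w_j(G)\le2t\qquad\forall j.$$

*Proof.* We have $t\ge11$, so $U=\Omega'$ works if $N\le16$. Let $N\ge17$.

Put $v_j(G)=|G|\,w_j(G)/t$ if $|G|>t$, and $v_j(G)=0$ otherwise. Call test $j$ *heavy* on $U$ if $\sum_{G\subseteq U}v_j(G)>1$. It suffices to find $U\subseteq\Omega'$ with $|U|\ge N/4$ on which no test is heavy. Suppose there is none.

A *list* is a possibly empty sequence $(j_1,G_1),\dots,(j_r,G_r)$, where $j_1\le\dots\le j_r$ and the $G_i$ are disjoint subsets of $\Omega'$ with more than $t$ elements each. Its weight is $\prod_iv_{j_i}(G_i)$ and its size is $\sum_i|G_i|$. It *clears* a set $W\subseteq\Omega'$ if all $G_i\subseteq W$ and no test is heavy on $W\setminus\bigcup_iG_i$.

We claim that the lists that clear $W$ and use only tests heavy on $W$ have total weight at least 1. We use induction on $|W|$. If no test is heavy on $W$, take the empty list. Otherwise let $j$ be the first heavy test. For each $G\subseteq W$ with $v_j(G)>0$, put $(j,G)$ in front of the lists for $W\setminus G$. A test heavy on $W\setminus G$ is heavy on $W$, so the indices remain ordered. The total weight obtained is at least $\sum_{G\subseteq W}v_j(G)>1$, proving the claim.

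Choose $W\subseteq\Omega'$ uniformly at random. With probability at least $1/2$ we have $|W|\ge N/2$, and then every list that clears $W$ has size greater than $N/4$. A list of size $\sigma>N/4$ lies inside $W$ with probability $2^{-\sigma}\le2^{-N/8}2^{-\sigma/2}$. Taking expectations,

$$\tfrac12\le2^{-N/8}\sum_{\text{lists}}\ \prod_iv_{j_i}(G_i)\,2^{-|G_i|/2}.$$

The function $s\,2^{-s/2}$ decreases for $s\ge3$. So for each $j$,

$$\sum_Gv_j(G)\,2^{-|G|/2}\le\theta,\qquad\text{where }\theta=2^{-t/2}\le\frac N{32k}.$$

As the indices of a list are ordered, the sum over lists is at most $(1+\theta+\theta^2+\cdots)^k$. Since $\theta\le1/2$, this is at most $2^{2\theta k}\le2^{N/16}$. Hence $1/2\le2^{-N/16}$, contradicting $N\ge17$. QED

The upper bound below uses the block construction for generating all sets by few unions (Frein, Lévêque and Sebő 2007, Ellis and Sudakov 2010). Its tests are conditionings. The lower bound shows that, in this range, arbitrary belief functions gain at most a constant factor over them.

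**Theorem 4: Many tests.**

Let $n\le k\le2^n$ and $h=\log_2(2k/n)$. Then

$$\frac{n}{416\,h}\le\kappa(n,k)\le\frac{4n}{h}.$$

*Proof.* Note that $1\le h\le n$. Put $s=\lfloor h\rfloor$ and partition $\Omega$ into $\lceil n/s\rceil$ blocks of size at most $s$. As tests, take the conditionings on $\overline G$ for all non empty $G$ contained in a block. There are at most $n2^{s-1}\le k$ of them. By (2) and Lemma 1, their amplification is at most $\lceil n/s\rceil\le4n/h$.

Conversely, consider $k$ tests with amplification $K<\infty$. Take $U$ and $t$ from Lemma 4, and let $D=\Omega\setminus U$, which is not empty. Define $p(A,C)=|A\cap U|$ if $D\subseteq C$, and $p(A,C)=0$ otherwise.

Then $p(u_D)=|U|$. Also $p([A,C]\,u_{\overline G})$ equals $|A\cap G|$ if $D\subseteq C$ and $G\subseteq U$, and equals 0 otherwise. Hence $|p(\gamma u_j)|\le2t$ for all $\gamma$ and $j$. By (5), $K\ge N/(16t)$. Finally $N\ge n/2$ and $t\le11+2h\le13h$. QED

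## 8. A SPECIALIZATION FAR FROM DEMPSTER'S RULE.

The matrices given by Lemma 2 may be very close to $\Sigma_D$. One might therefore hope that a few tests of moderate accuracy at least detect every large departure from Dempster's rule. For the mass distance, they do not.

**Theorem 5: A large departure that passes the tests.**

For any $k$ tests there are $S\in\Sigma$ and $x\in\Omega$ such that:

1. $\|SS_{m_j}-S_{m_j}S\|_{mass}\le2^{\,1-(n-1)/(5k^2)}$ for every $j$;
2. starting from the vacuous bba, the two orders of applying $S$ and conditioning on $\Omega\setminus\{x\}$ give bbas with no focal set in common.

In particular, $S$ is at mass distance at least $1/2$ from every Dempsterian matrix.

*Proof.* Under $\oplus$, the real functions on $2^\Omega$ form a commutative algebra. Write $y^G$ for the bba with mass 1 on $\overline G$, and $y_x$ for $y^{\{x\}}$. Then $y^\emptyset=1$ and $y^Gy^H=y^{G\cup H}$. For $g=\sum g_Gy^G$, let $|g|$ and $|g|_2$ be the $\ell^1$ and $\ell^2$ norms of the coefficients. The first is submultiplicative.

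Let $\mathcal P$ be the subalgebra spanned by the $y^G$ with $G\subseteq\Omega'$. Put

$$b_j=\sum_{\emptyset\ne G\subseteq\Omega'}w_j(G)\,y^G,\qquad\eta=\min_{x\in\Omega'}\ \min_{\nu\in y_x\mathcal P,\ |\nu|=1}\ \max_j|\nu b_j| .$$

Clearly $\eta\le1$. The first two steps prove

$$\eta\le2^{\,1-N/(5k^2)},\tag{7}$$

for which we may assume $\eta>0$. The third constructs $S$.

*Step 1: expressing each $y_x$ through the tests.* Let $\lambda$ be the linear form on $\mathcal P$ with $\lambda(y^G)=(-1)^{|G|}$. For $\nu\in y_x\mathcal P$,

$$|\lambda(\nu)|\le|\nu|\le\eta^{-1}\max_j|\nu b_j| .$$

By the Hahn–Banach theorem, there are linear forms $\lambda_{x,j}$ on $\mathcal P$ with

$$\lambda(\nu)=\sum_j\lambda_{x,j}(\nu b_j)\quad\forall\nu\in y_x\mathcal P,\qquad\sum_j\max_G|\lambda_{x,j}(y^G)|\le\eta^{-1}.$$

The matrix with entries $\lambda(y^Gy^H)$ is the $N$-th tensor power of $\begin{pmatrix}1&-1\\-1&-1\end{pmatrix}$. It is therefore $2^{N/2}$ times an orthogonal matrix. So there are $g_{x,j}\in\mathcal P$ with $\lambda_{x,j}(f)=\lambda(fg_{x,j})$ for all $f\in\mathcal P$, and

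$$|g_{x,j}|_2=\Big(2^{-N}\sum_G\lambda_{x,j}(y^G)^2\Big)^{1/2}\le\max_G|\lambda_{x,j}(y^G)| .$$

Take $\nu=y_xf$ with $f$ arbitrary. Since the bilinear form $\lambda(fg)$ is non degenerate, we obtain

$$y_x=y_x\sum_jg_{x,j}\,b_j,\qquad\sum_j|g_{x,j}|_2\le\eta^{-1}.\tag{8}$$

*Step 2: the determinant on a random part of the frame.* Choose $x(G)\in G$ for each non empty $G\subseteq\Omega'$, and put

$$M_{ij}=\sum_{\emptyset\ne G\subseteq\Omega'}w_i(G)\,y^G\,g_{x(G),j}.$$

By (8), $\sum_jM_{ij}b_j=b_i$.

Substituting 0 or 1 for each $y_z$ defines a homomorphism on $\mathcal P$, and these substitutions determine an element. The all-zero substitution annihilates $M$. By (8), no other substitution annihilates all the $b_j$. Lemma 3 gives

$$\det(I-M)=\prod_{z\in\Omega'}(1-y_z).$$

For $U\subseteq\Omega'$, let $\pi_U:\mathcal P\to\mathcal P$ be the homomorphism that sets $y_z=0$ for $z\notin U$. Put $r_i(U)=\sum_j|\pi_UM_{ij}|$. Since $|\pi_U\det(I-M)|=2^{|U|}$, Lemma 3 and the inequality between geometric and arithmetic means give

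$$2^{|U|/k}\le1+\frac1k\sum_ir_i(U).\tag{9}$$

Let $a=2^{1/k}-1\in(0,1]$ and $\beta=(1+a^2)^{N/2}$. Put each element of $\Omega'$ in $U$ independently with probability $a$. The left side of (9) has expectation $(1-a+a(1+a))^N=\beta^2$. By Cauchy–Schwarz, every $g\in\mathcal P$ satisfies

$$\mathbb E\,|\pi_Ug|=\sum_Ga^{|G|}|g_G|\le\beta\,|g|_2 .$$

As $|\pi_U(y^Gg)|\le|\pi_Ug|$, it follows from (8) that $\mathbb E\,r_i(U)\le\beta/\eta$. Hence

$$\beta^2\le1+\beta/\eta\le2\beta/\eta ,$$

that is, $\eta\le2/\beta$. Now $1+a^2\ge2^{a^2}$, $\ a\ge(\ln2)/k$ and $(\ln2)^2/2>1/5$. This proves (7).

*Step 3: the matrix.* Let $x$ and $\nu$ attain the minimum $\eta$, and put $\mu=(1-y_\omega)\nu$. The masses of $\mu$ have sum 0, and their absolute values have sum 2. So $\mu=m^+-m^-$, where $m^+$ and $m^-$ are bbas with no common focal set. All their focal sets avoid $x$.

Let $S$ be the matrix $S_{m^-}$ with row $\Omega$ replaced by $m^+$. The difference $S-S_{m^-}$ has row $\Omega$ equal to $\mu$ and all other rows zero. The matrix $S_{m^-}$ commutes with $S_{m_j}$, and column $\Omega$ of $S_{m_j}$ is zero outside row $\Omega$. So all rows of $SS_{m_j}-S_{m_j}S$ vanish except row $\Omega$, which is

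$$\mu\,m_j-m_j(\Omega)\,\mu=(1-y_\omega)\,\nu\,b_j .$$

Here we used $(1-y_\omega)y^G=0$ when $\omega\in G$. This row has $\ell^1$ norm at most $2\eta$, so (7) proves assertion 1.

From the vacuous bba, applying $S$ and then conditioning on $\Omega\setminus\{x\}$ gives $m^+$. The opposite order gives row $\Omega\setminus\{x\}$ of $S_{m^-}$, which is $m^-$. This proves assertion 2. The order effect of this conditioning is thus 1 for the mass distance, and Lemma 1 gives the last claim. QED

For the block tests, Theorem 3 shows that the bound in assertion 1 cannot be lowered below $3^{-n/k}/(8k)$. For fixed $k$, Theorem 5 is therefore optimal up to the constant in the exponent.

## 9. CONCLUSIONS.

The commutativity argument for the unnormalized Dempster rule can be improved to the following extent.

1. If commutativity is exact, one belief function can replace all $2^n$ conditionings.

2. If errors are measured on plausibilities, the best worst-case amplification is given by the next table. It is polynomial in $n$ exactly when $k$ is at least of order $n/\log n$. It is bounded exactly when $k$ is exponential in $n$.

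| number of tests | $\kappa(n,k)$ |
|---|---|
| $k$ fixed | of order $3^{n/k}$ |
| $1\le k\le n$ | between $3^{n/k}/18$ and $4k\,3^{n/k}$ |
| $n\le k\le2^n$ | of order $n/\log(2k/n)$ |

3. If errors are measured on masses, any fixed number of tests is passed, with exponentially small error, by a matrix at distance at least $1/2$ from Dempster's rule.

Three questions remain open. We do not know whether the factor $k$ in Theorem 3 can be avoided by other tests when $k$ is small compared with $n$. We do not know whether $k^2$ can be replaced by $k$ in Theorem 5. Nor have we determined how accurate the tests must be to detect a departure of fixed size in plausibility.
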